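# Limit curves and a convergence criterion for iterations of slowly varying nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity method of Colao, Marino and Xu in a separable Hilbert space when the nonexpansive mapping runs through a continuous family in $n$ steps and the viscosity parameter is $1/n$. The fixed point sets are nonempty and uniformly bounded, but may move irregularly. If these sets and their images under the viscosity operator lie in a proper closed subspace, the possible uniform cluster points of the iterates are exactly the weak solutions of a sweeping process, and one family of smooth convex gradient steps produces all of them. Without viscosity, and for sets in a closed subspace of infinite codimension, the iterates converge for every family with the given fixed point sets if and only if a Brezis–Ekeland functional has infimum zero. In an example in $\mathbb R^4$, with fixed smooth data and one slowly varying weight, every continuous selection through the starting point is a cluster point.

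*Keywords:* Equilibrium problem; Fixed point; Nonexpansive mapping; Sweeping process; Iterative algorithm

## 1. Introduction

Let $H$ be a separable real Hilbert space, $A$ a bounded linear operator on $H$ and $f:H\to H$ a Lipschitz mapping. Throughout, $B=A-f$, $L=\|A\|+\operatorname{Lip}(f)$, and $\beta\in(0,1)$ is fixed.

Building on [14,19,23], Colao, Marino and Xu [8] studied the scheme
$$x_{k+1}=\epsilon_kf(x_k)+\beta x_k+\big((1-\beta)I-\epsilon_kA\big)W_kS_{r_k}x_k. \tag{1}$$
Here $S_r$ is the resolvent of a monotone equilibrium bifunction $G$, and $W_k$ is the $W$-mapping [1] generated by nonexpansive mappings $T_1,\dots,T_N$ and weights $\lambda_{k,1},\dots,\lambda_{k,N}$. For strongly positive $A$ and a suitable contraction $f$, they proved strong convergence to a common solution of the equilibrium and fixed point problems. Their parameters need not converge. Besides staying in the appropriate ranges, they only have to vary slowly:
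$$\lambda_{k+1,i}-\lambda_{k,i}\to0,\qquad r_k/r_{k+1}\to1 .$$

The theorem in [8] assumes that a common solution exists, and then $\operatorname{Fix}(W_kS_{r_k})$ does not depend on $k$. If the problems are inconsistent, or if their data drift, this set may move. We ask what slow variation guarantees in that case.

To make the question precise, let the mapping traverse a fixed path $\{T_t\}_{0\le t\le1}$ in $n$ steps:
$$x_{k+1}=\tfrac1nf(x_k)+\beta x_k+\big((1-\beta)I-\tfrac1nA\big)T_{k/n}x_k,\qquad 0\le k<n. \tag{2}$$
Let $x^n(\cdot)$ be the piecewise linear curve with $x^n(k/n)=x_k$. We study its behavior in $C([0,1];H)$ as $n\to\infty$.

We call $F$ a *moving set* if the sets $F(t)$, $0\le t\le1$, are nonempty, closed, convex and contained in one ball $\{\|x\|\le R\}$, and if
$$t_j\to t,\quad z_j\in F(t_j),\quad z_j\rightharpoonup z\quad\Longrightarrow\quad z\in F(t).$$
A family $\{T_t\}$ of nonexpansive self-mappings of $H$ is *continuous* if $T_sx-T_tx\to0$ as $|s-t|\to0$, uniformly for $x$ in bounded sets. It is *admissible for $F$* if, in addition, $\operatorname{Fix}(T_t)=F(t)$ for all $t$. By the demiclosedness principle [4], the fixed point sets of a continuous family form a moving set whenever they are nonempty and uniformly bounded.

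For $A=0$ and $f=0$, scheme (2) is the running Krasnosel'skii–Mann method. Simonetto [21] and Dall'Anese, Simonetto and Bernstein [9] bounded its mean residual and obtained tracking estimates for contractions. For linear evolution equations the corresponding results are the adiabatic theorems without a gap condition [2,3,6,20]. They assume regularity of the spectral projections and identify the limit as parallel transport. The analogue of parallel transport for convex sets is Moreau's sweeping process [17],
$$-v'(t)\in N_{F(t)}(v(t))+Bv(t), \tag{3}$$
where $N$ denotes the normal cone. A scalar hysteresis limit of this kind was derived for planar fast–slow systems in [12]. These works give sufficient conditions. They do not describe the possible limits for a general moving set, or say exactly when convergence holds.

In this paper we address both questions. Call a continuous selection $v$ of $F$ a *weak solution* of (3) if
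$$\tfrac12\|v(t)\|^2-\tfrac12\|v(s)\|^2\le\int_s^t\langle p,dv\rangle+\int_s^t\langle p-v,Bv\rangle\,d\tau \tag{4}$$
whenever $s<t$ and $p$ is a selection of $F$ of bounded variation on $[s,t]$. Our results are the following.

* If the sets $F(t)$ and $B(F(t))$ lie in a proper closed subspace, the weak solutions are exactly the possible cluster points of (2). A single family of $C^\infty$ convex gradient steps has all of them as cluster points (Theorem 3.1).
* After adding one coordinate, the same holds for the mappings in (1), with $N=1$, fixed $T_1$, fixed $G$, $r=1$ and one varying weight (Theorem 3.2). Consequently, in $\mathbb R^4$ every continuous selection through the starting point can be a cluster point, even when the sets are Hölder continuous of every order less than one (Corollary 3.3).
* If $A=0$, $f=0$ and the sets lie in a closed subspace of infinite codimension, the iterates converge for every admissible family if and only if an explicit number $\Delta(x_0)$, depending only on $F$ and $x_0$, vanishes (Theorem 3.4).

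Inequality (4) follows the classical weak formulation of evolution variational inequalities [13,15]. The number $\Delta(x_0)$ is the infimum of a functional of Brezis–Ekeland–Nayroles type [7,18]; see [10] for a recent treatment of that principle for sweeping processes. Steering an iteration along a prescribed curve by many small projections is an idea of Hundal [11], and other pathologies of smooth convex functions are constructed in [5]. The main new step here is a duality argument. We use an extra coordinate to treat the squared norm of an iterate as an independent variable. The Fejér inequality then becomes a convex constraint, and its multipliers yield the selections of bounded variation.

## 2. Preliminaries

Given $n$, write $t_k=k/n$. For a moving set $F$ put
$$\sigma(t,a)=\max_{z\in F(t)}\langle a,z\rangle,\qquad F_k=\overline{\operatorname{conv}}\bigcup_{t_{k-1}\le t\le t_k}F(t).$$
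The function $\sigma$ is upper semicontinuous, and $R$-Lipschitz in $a$. Hence, if $z_n\in F_{k_n}$, $k_n/n\to t$ and $z_n\rightharpoonup z$, then $z\in F(t)$.

We abbreviate "bounded variation" to BV. The one-sided limits at $t$ of a BV selection belong to $F(t)$. For $p$ of bounded variation and $v$ continuous, the Riemann–Stieltjes integral exists, does not depend on the endpoint values of $p$, and satisfies
$$\Big|\int\langle p,dv\rangle\Big|\le\big(2\sup\|p\|+\operatorname{Var}p\big)\sup\|v\|. \tag{5}$$

**Lemma 2.1.** *(Helly's theorem; see [16].) A uniformly bounded sequence $p^n:[0,1]\to H$ with uniformly bounded variations has a subsequence converging weakly at every point to a BV function $p$.*

Along this subsequence, $\int\langle p^n,dv\rangle\to\int\langle p,dv\rangle$ for every continuous $v$. This follows from dominated convergence if $v$ is Lipschitz, and from (5) in general.

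**Lemma 2.2.** *(See [22].) Let $U,V$ be nonempty weakly compact convex subsets of Hilbert spaces. If $\Lambda(u,v)$ is concave and weakly upper semicontinuous in $u$, and convex and weakly lower semicontinuous in $v$, then $\max_U\min_V\Lambda=\min_V\max_U\Lambda$.*

For a right-continuous BV function $p$, write $dp=\xi\,d\nu$, where $\nu=|dp|$ is a measure on $(0,1]$ and $\|\xi\|=1$. Put $\bar p(t)=\frac12(p(t-)+p(t))$. For a $C^1$ curve $g$, the *iteration forced by $g$* is
$$w_{k+1}=\beta w_k+(1-\beta)T_{t_k}w_k-\big(g(t_{k+1})-g(t_k)\big). \tag{6}$$

The next lemma uses weak cluster points in an energy inequality, as in [8, Steps 7–9] and [6].

**Lemma 2.3.** *Let $\{T_t\}$ be a continuous family and $K(t)=\operatorname{Fix}(T_t)$, possibly unbounded.*

(i) *Let $p$ be a right-continuous BV selection of $K$. Let $\chi\ge0$ be $\nu$-integrable, with $\langle\xi(t),\bar p(t)-z\rangle\le\chi(t)$ for all $z\in K(t)$ and $\nu$-almost every $t$. If $g=0$ and the starting points remain bounded as $n\to\infty$, then*
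$$\limsup_n\Big(\max_k\|w_k-p(t_k)\|^2-\|w_0-p(0)\|^2\Big)\le2\int\chi\,d\nu .$$

(ii) *Let $u$ be a $C^1$ selection of $K$ with $\langle u'(t)+g'(t),u(t)-z\rangle\le0$ for all $t$ and $z\in K(t)$. If $w_0=u(0)$, then $\max_k\|w_k-u(t_k)\|\to0$.*

**Proof.** (i) Put $p_k=p(t_k)$ and $r_k=\|w_k-T_{t_k}w_k\|$. We have
$$\|w_{k+1}-p_k\|^2\le\|w_k-p_k\|^2-\beta(1-\beta)r_k^2 .$$
Thus $\|w_k-p_k\|\le\|w_0-p_0\|+\operatorname{Var}p$, and
$$\|w_{k+1}-p_{k+1}\|^2\le\|w_k-p_k\|^2-\beta(1-\beta)r_k^2+2\Big\langle p_{k+1}-p_k,\frac{p_k+p_{k+1}}2-w_{k+1}\Big\rangle. \tag{7}$$
Summation gives $\sum_{k<n}r_k^2\le C$, with $C$ independent of $n$. Moreover,
$$\|w_{k+1}-T_{t_k}w_{k+1}\|\le\|w_{k+1}-T_{t_k}w_k\|+\|w_k-w_{k+1}\|=r_k .$$
By continuity of the family, $r_{k+1}\le r_k+\delta_n$ with $\delta_n\to0$. Therefore $r_k\le\sqrt{C/m}+m\delta_n$ whenever $k\ge m$.

Fix $t\in(0,1]$ and choose $k$ with $t_k<t\le t_{k+1}$. Then $r_{k+1}\to0$ as $n\to\infty$. By demiclosedness, every weak cluster point of $w_{k+1}$ belongs to $K(t)$. Also $(p_k+p_{k+1})/2\to\bar p(t)$. Hence the uniformly bounded functions
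$$\chi_n(t)=\Big\langle\xi(t),\frac{p_k+p_{k+1}}2-w_{k+1}\Big\rangle$$
satisfy $\limsup_n\chi_n^+\le\chi$ almost everywhere. By (7), the expression to be estimated is at most $2\int\chi_n^+\,d\nu$. Fatou's lemma gives (i).

(ii) The points $w_k+g(t_k)$ are the unforced iterates of the continuous family $x\mapsto T_t(x-g(t))+g(t)$. Apply (i) to this family with $p=u+g$ and $\chi=0$. $\square$

**Definition 2.4.** Let $F$ be a moving set whose values lie in a closed subspace $H_0$.

A *chain* is a sequence $(y_k,q_k)\in H_0\times\mathbb R$, $0\le k\le n$, with $q_k>\|y_k\|^2$ for all $k$ and
$$q_k-q_{k-1}<2\min_{z\in F_k}\langle y_k-y_{k-1},z\rangle,\qquad1\le k\le n. \tag{8}$$

A *guided pair* $(u,g)$ consists of two $C^\infty$ curves $\mathbb R\to H$ with the following property. There are finitely many closed intervals $J_l$ covering $[0,1]$, and vectors $a_l$, such that
$$-(u+g)'(t)\in[0,\infty)\,a_l,\qquad\sigma(t,a_l)<\langle a_l,u(t)\rangle\qquad(t\in J_l). \tag{9}$$

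A *barrier* is a pair $(a,b)\in H\times C_c^\infty(\mathbb R)$ with $\sigma(t,a)<b(t)$ on $[0,1]$. A sequence of curves $u_j$ *approaches $F$* if, for each barrier, $\langle a,u_j(t)\rangle\le b(t)$ on $[0,1]$ for all large $j$.

By upper semicontinuity, the strict inequalities in (9) and in the definition of a barrier hold with a uniform margin.

**Lemma 2.5.** *Let $(y_k,q_k)$ be a chain, with piecewise linear interpolants $y(t),q(t)$, and let $e\perp H_0$ be a unit vector. Put*
$$\gamma(t)=y(t)+\sqrt{q(t)-\|y(t)\|^2}\;e .$$
*There are guided pairs $(u,0)$ such that $u$ has the same endpoints as $\gamma$ and is arbitrarily close to $\gamma$ uniformly on $[0,1]$.*

**Proof.** At $t=(1-\theta)t_{k-1}+\theta t_k$ we have
$$q-\|y\|^2=(1-\theta)\big(q_{k-1}-\|y_{k-1}\|^2\big)+\theta\big(q_k-\|y_k\|^2\big)+\theta(1-\theta)\|y_k-y_{k-1}\|^2. \tag{10}$$
This is bounded away from zero, so $\gamma$ is Lipschitz. Also $\|\gamma\|^2=q$.

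Divide each $[t_{k-1},t_k]$ into $M$ equal intervals. If $[s,s']$ is one of them and $z\in F_k$, then (8) gives
$$2\langle\gamma(s')-\gamma(s),z-\gamma(s')\rangle=2\langle y(s')-y(s),z\rangle-\big(q(s')-q(s)\big)-\|\gamma(s')-\gamma(s)\|^2\ge\frac\kappa M-\frac C{M^2},$$
where $\kappa>0$ and $C$ do not depend on $M$. Take $M$ large enough to make this positive.

On $[s,s']$, let $u$ move monotonically along the segment from $\gamma(s)$ to $\gamma(s')$, smoothly and with all derivatives zero at both ends. For $a=\gamma(s)-\gamma(s')$ and $t\in[s,s']$ we obtain $-u'(t)\in[0,\infty)a$ and $\sigma(t,a)<\langle a,\gamma(s')\rangle\le\langle a,u(t)\rangle$. Extend $u$ by constants outside $[0,1]$. As $M\to\infty$, $u$ tends uniformly to $\gamma$. $\square$

Let $\mathcal P$ be the class of $C^\infty$ functions $\varphi:\mathbb R\oplus H\to[0,\infty)$ with bounded first and second derivatives and the following properties:

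* $\varphi(t,\cdot)$ is convex and has a 1-Lipschitz gradient;
* $\varphi(t,x)+t^2/2$ is jointly convex;
* $Z^\varphi(t)=\{x:\varphi(t,x)=0\}$ is nonempty for $0\le t\le1$.

We attach two families to $\varphi\in\mathcal P$. The first is the *smooth gradient family*
$$T^\varphi_t=I-\nabla_x\varphi(t,\cdot)\quad\text{on }H.$$
The second acts on $\mathbb R\oplus H$. Put
$$\Phi(\tau,x)=\varphi(\tau,x)+\tfrac12(\tau+1)^2,\qquad G(\zeta,\zeta')=\Phi(\zeta')-\Phi(\zeta).$$
The resolvent of this bifunction is $S_1=(I+\nabla\Phi)^{-1}$. Let $P(\tau,x)=(4,x)$, and define
$$\widehat T^\varphi_t=\big(\lambda(t)P+(1-\lambda(t))I\big)S_1,\qquad\lambda(t)=\frac{1+t}{4-t}\in\Big[\frac14,\frac23\Big]. \tag{11}$$
This is the mapping in (1) for $N=1$, $T_1=P$ and $r=1$.

**Lemma 2.6.** *Both families are continuous, and*
$$\operatorname{Fix}(T^\varphi_t)=Z^\varphi(t),\qquad\operatorname{Fix}(\widehat T^\varphi_t)=\{2t+1\}\times Z^\varphi(t).$$
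*Replacing $\varphi$ by $\psi\in\mathcal P$ changes the values of either mapping by at most $\sup\|\nabla(\varphi-\psi)\|$.*

**Proof.** The Hessian of $\varphi(t,\cdot)$ lies between $0$ and $I$, and the mixed derivative is bounded. This gives the assertions about $T^\varphi$. The family $\widehat T^\varphi$ is clearly nonexpansive and continuous.

Write $\zeta=\eta+\nabla\Phi(\eta)$. Then $\zeta$ is fixed by $\widehat T_t^\varphi$ if and only if $\nabla\Phi(\eta)=\lambda(t)(P\eta-\eta)$. Equivalently, $\eta$ minimizes the convex function
$$\Phi(\tau,x)+\frac{\lambda(t)}2(\tau-4)^2=\varphi(\tau,x)+\frac{1+\lambda(t)}2(\tau-t)^2+\text{const}.$$
The minimizers are the points $(t,x)$ with $x\in Z^\varphi(t)$. There $\nabla\varphi=0$, so $\zeta=(2t+1,x)$.

Finally, if $\Psi$ corresponds to $\psi$, then $\eta=(I+\nabla\Psi)^{-1}\big(\zeta+\nabla(\psi-\varphi)(\eta)\big)$. The last assertion follows because resolvents are nonexpansive. $\square$

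The next lemma builds one function whose iterations follow different curves for different values of $n$.

**Lemma 2.7.** *Every moving set $F$ equals $Z^\varphi$ for some $\varphi\in\mathcal P$. Suppose moreover that, for each $i\ge1$, we are given guided pairs $(u_{ij},g_{ij})_{j\ge1}$ such that $u_{ij}$ approaches $F$ as $j\to\infty$, and a real $C^1$ function $g_i^0$. Then $\varphi$, indices $j_i\ge i$ and integers $n_1<n_2<\cdots$ can be chosen so that the following statements hold, with $u_i=u_{ij_i}$, $g_i=g_{ij_i}$ and $n=n_i$.*

(i) *The iteration of $T^\varphi$ forced by $g_i$, started at $u_i(0)$, satisfies $\max_k\|w_k-u_i(t_k)\|\le1/i$.*

(ii) *The iteration of $\widehat T^\varphi$ forced by $(g_i^0,g_i)$, started at $(1,u_i(0))$, satisfies $\max_k\|w_k-(2t_k+1,u_i(t_k))\|\le1/i$.*

**Proof.** Choose a sequence of barriers whose half-spaces $\{x:\langle a,x\rangle\le b(t)\}$ intersect in $F(t)$ for every $t$. It suffices to list all barriers in which $a$ belongs to a countable dense set and $b$ is a rational polynomial times a fixed cutoff equal to 1 on $[0,1]$. Indeed, the upper semicontinuous function $\sigma(\cdot,a)$ is the pointwise infimum of these $b$.

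A guided pair $(u,g)$ also supplies finitely many barriers. Take a smooth $\vartheta_l\ge0$ vanishing exactly on $J_l$, and put
$$b_l=\langle a_l,u\rangle+M\vartheta_l\quad\text{on }[0,1],$$
with a cutoff outside. By upper semicontinuity, the strict inequality in (9) persists near $J_l$. Hence $(a_l,b_l)$ is a barrier for large $M$. The curve $u$ lies in all these half-spaces. By (9), every $z$ that lies in all of them at time $t$ satisfies
$$\langle(u+g)'(t),u(t)-z\rangle\le0. \tag{12}$$

Fix a smooth convex $\rho\ge0$ that vanishes exactly on $(-\infty,0]$, has $\rho'\le1$, and has $\rho''$ of compact support. To a barrier associate the function $\rho(\langle a,x\rangle-b(t))$. It is convex in $x$, and each of its derivatives of positive order is bounded. It becomes jointly convex after adding $\sup|b''|\,t^2/2$.

We proceed by induction on $i$. Choose $j_i\ge i$ so that $u_i$ lies in the half-spaces of the $i$th listed barrier and of all barriers used at earlier stages. This is possible because there are only finitely many of them. At stage $i$, use the $i$th listed barrier and the barriers supplied by $(u_i,g_i)$. Let $\psi_i$ be the sum of their associated functions, and let $C_i$ be the sum of their numbers $\sup|b''|$. Choose $c_i>0$ so small that
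$$c_i\Big(\psi_i(0,0)+C_i+\sum_{m=1}^{i+1}\sup\|D^m\psi_i\|\Big)\le2^{-i},\qquad c_i\sup\|\nabla\psi_i\|\le\frac{2^{-i}}{2ln_l}\quad(l<i).$$

Then $\varphi_i=\sum_{l\le i}c_l\psi_l$ belongs to $\mathcal P$. The curve $u_i$ is a selection of $Z^{\varphi_i}$, and (12) holds for all $z\in Z^{\varphi_i}(t)$. Thus Lemma 2.3(ii) applies to $T^{\varphi_i}$ and $u_i$. It also applies to $\widehat T^{\varphi_i}$ and $(2t+1,u_i(t))$, since all fixed points at time $t$ have the same first coordinate. Choose $n_i>n_{i-1}$ so that (i) and (ii) hold for $\varphi_i$ with error at most $1/(2i)$.

Put $\varphi=\sum_ic_i\psi_i$. The series and its derivatives converge uniformly on bounded sets, so $\varphi\in\mathcal P$, and $Z^\varphi=F$. Moreover,
$$\sup\|\nabla(\varphi-\varphi_i)\|\le\frac1{2in_i}.$$
By Lemma 2.6 and nonexpansiveness, replacing $\varphi_i$ by $\varphi$ changes the $n_i$ iterates by at most $1/(2i)$. This proves (i) and (ii). If no guided pairs are given, use only the listed barriers. $\square$

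## 3. Main results

In this section, cluster points of $\{x^n\}$ are taken in the uniform norm.

**Theorem 3.1.** *Let $F$ be a moving set in $H$.*

(i) *For every admissible family and every $x_0\in F(0)$, each cluster point of the curves generated by (2) is a weak solution of (3) starting at $x_0$.*

(ii) *Assume that all the sets $F(t)$ and $B(F(t))$ lie in one closed subspace $H_0\ne H$. Then there is an admissible smooth gradient family such that, for every $x_0\in F(0)$, every weak solution starting at $x_0$ is a cluster point.*

**Proof.** The argument has five steps.

**Step 1.** Assertion (i) holds.

*Proof of Step 1.* Suppose $x^n\to v$ along a subsequence. Then $\max_k\|x_{k+1}-x_k\|\to0$. By (2), $\max_k\|x_k-T_{t_k}x_k\|\to0$, so $v(t)\in F(t)$. It follows that $d_k=AT_{t_k}x_k-f(x_k)$ satisfies $\max_k\|d_k-Bv(t_k)\|\to0$.

Let $p$ be a BV selection on $[s,t]$, and put $p_k=p(t_k)$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives
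$$\|x_{k+1}-p_k\|^2\le\|x_k-p_k\|^2-\tfrac2n\langle d_k,x_{k+1}-p_k\rangle,$$
that is,
$$\tfrac12\|x_{k+1}\|^2-\tfrac12\|x_k\|^2\le\langle p_k,x_{k+1}-x_k\rangle+\tfrac1n\langle p_k-x_{k+1},d_k\rangle .$$
Sum over the grid intervals contained in $[s,t]$. By (5), replacing $x_k$ by $v(t_k)$ causes an error tending to zero. The resulting Riemann and Riemann–Stieltjes sums converge and give (4).

In Steps 2 and 3, let $v$ be a continuous selection satisfying (4) with $B=0$. Write
$$\ell_k(z)=2\langle v(t_k)-v(t_{k-1}),z\rangle-\|v(t_k)\|^2+\|v(t_{k-1})\|^2 .$$

**Step 2.** Given $\eta>0$, for all large $n$, all $1\le i\le j\le n$ and all choices $p_k\in F_k$,
$$\sum_{k=i}^j\ell_k(p_k)\ge-\eta\Big(1+\sum_{k=i}^{j-1}\|p_{k+1}-p_k\|\Big). \tag{13}$$

*Proof of Step 2.* We first show that, for large $n$, the left side is at least $-\eta$ whenever $\sum_{k=i}^{j-1}\|p_{k+1}-p_k\|\le1$. Suppose this fails for infinitely many $n$. Let $p^n$ be the corresponding step function, equal to $p_k$ on $(t_{k-1},t_k]$ and extended by constants to $[0,1]$. Then
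$$2\int_{t_{i-1}}^{t_j}\langle p^n,dv\rangle-\|v(t_j)\|^2+\|v(t_{i-1})\|^2<-\eta. \tag{14}$$
Pass to a subsequence along which $t_{i-1}\to s$, $t_j\to t$ and $p^n$ converges as in Lemma 2.1 to $p$.

Apply (5) to $v$ minus a constant. It shows that the integrals of $p^n$ over short intervals are uniformly small. Thus $s<t$, and we may replace the limits of integration by $s$ and $t$ with an error tending to zero. The function $p$ is a selection on $(s,t)$. Giving it its one-sided limits at the endpoints makes it a BV selection on $[s,t]$. The limit of (14) now contradicts (4).

In general, cut $\{i,\dots,j\}$ from left to right into maximal blocks of variation at most 1. Each block except the last, together with the jump following it, has variation greater than 1. So there are at most $1+\sum\|p_{k+1}-p_k\|$ blocks, and (13) follows.

**Step 3.** Given $\mu\in(0,1]$, for all large $n$ there is a chain with
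$$\|y_k-v(t_k)\|\le\mu,\qquad q_k-\|y_k\|^2\le(4R+4)\mu .$$

*Proof of Step 3.* Take $n$ as in Step 2 for $\eta=\mu/(R+1)$. Let $U$ consist of the sequences $(y_k,q_k)_{k=0}^n$ in $H_0\times\mathbb R$ with
$$\|y_k-v(t_k)\|\le\mu,\qquad\big|q_k-\|v(t_k)\|^2\big|\le\mu .$$
Let $V$ consist of the sequences $(m_k,z_k)_{k=1}^n$ with $m_k\ge0$, $\sum m_k=1$ and $z_k\in m_kF_k$. Both sets are convex and weakly compact. Consider
$$\Lambda=\sum_{k=1}^n\Big(2\langle y_k-y_{k-1},z_k\rangle-m_k(q_k-q_{k-1})\Big).$$

Fix a point of $V$ and write $z_k=m_kp_k$ with $p_k\in F_k$. Set $m_0=m_{n+1}=0$, $z_0=z_{n+1}=0$, and
$$V_m=\sum_{k=0}^n|m_{k+1}-m_k|,\qquad V_z=\sum_{k=0}^n\|z_{k+1}-z_k\|.$$
Summation by parts gives
$$\max_U\Lambda=\sum_km_k\ell_k(p_k)+2\mu V_z+\mu V_m. \tag{15}$$

For each $\theta>0$, apply (13) to every maximal block of consecutive indices with $m_k>\theta$, and integrate over $\theta$. The integral of the number of blocks is $V_m/2$. Therefore
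$$\sum_km_k\ell_k(p_k)\ge-\eta\Big(\frac{V_m}2+\sum_{k=1}^{n-1}\min\{m_k,m_{k+1}\}\|p_{k+1}-p_k\|\Big).$$
We also have
$$\min\{m_k,m_{k+1}\}\|p_{k+1}-p_k\|\le\|z_{k+1}-z_k\|+R|m_{k+1}-m_k| .$$
Substituting in (15), and using $V_m\ge2/n$, we find
$$\max_U\Lambda\ge\big(\mu-\eta(R+\tfrac12)\big)V_m=\frac{\eta V_m}2\ge\frac\eta n .$$

By Lemma 2.2, one point of $U$ has $\Lambda\ge\eta/n$ against every point of $V$. Taking $m$ to be each coordinate vector in turn gives (8). Finally, add $(2R+3)\mu$ to every $q_k$. This preserves (8) and gives $\mu\le q_k-\|y_k\|^2\le(4R+4)\mu$.

**Step 4.** Let $h:[0,1]\to H_0$ be continuous, and let $v$ be a continuous selection satisfying (4) with $h$ in place of $Bv$. For every $j$ there is a guided pair $(u,g)$ with
$$\|u-v\|_\infty\le1/j,\qquad\|g'-h\|_\infty\le1/j .$$

*Proof of Step 4.* Put $\widetilde g(t)=\int_0^th$. Integration by parts gives
$$\int_s^t\langle p+\widetilde g,d(v+\widetilde g)\rangle=\int_s^t\langle p,dv\rangle+\int_s^t\langle p-v,h\rangle\,d\tau+\Big[\langle\widetilde g,v\rangle+\tfrac12\|\widetilde g\|^2\Big]_s^t .$$
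Hence $v+\widetilde g$ satisfies (4), with $B=0$, for the moving set $F+\widetilde g$, which lies in $H_0$.

Apply Step 3 to this moving set, with $\mu$ small and $n$ large, and then apply Lemma 2.5 with a unit vector $e\perp H_0$. By (10), we obtain a guided pair $(\widetilde u,0)$ for $F+\widetilde g$ with $\widetilde u$ as close to $v+\widetilde g$ as we wish. Choose a smooth $g$ close to $\widetilde g$ in $C^1$. Since the strict inequalities in (9) have a uniform margin, $(\widetilde u-g,g)$ is a guided pair for $F$ with the required properties.

**Step 5.** Assertion (ii) holds.

*Proof of Step 5.* If there is no weak solution, use the first assertion of Lemma 2.7. Otherwise, choose a sequence $\{v_i\}$ dense in the set of all weak solutions, with each term repeated infinitely often. This is possible because $C([0,1];H)$ is separable. Step 4 supplies guided pairs with
$$\|u_{ij}-v_i\|_\infty\le1/j,\qquad\|g_{ij}'-Bv_i\|_\infty\le1/j .$$
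For each $i$, the curves $u_{ij}$ approach $F$. Let $\varphi$ and $n_i$ be given by Lemma 2.7, and take $T_t=T^\varphi_t$.

Let $v$ be a weak solution with $v(0)=x_0$, and let $i\to\infty$ along a subsequence for which $v_i\to v$. For $n=n_i$, the forced iterates in Lemma 2.7(i) satisfy
$$\eta_i:=\max_k\|w_k-v(t_k)\|\to0,\qquad\delta_i:=\max_k\big\|n\big(g_i(t_{k+1})-g_i(t_k)\big)-Bv(t_k)\big\|\to0 .$$
Since $T_{t_k}$ fixes $v(t_k)$,
$$\|AT_{t_k}x_k-f(x_k)-Bv(t_k)\|\le L\|x_k-v(t_k)\| .$$
Subtracting (6) from (2) therefore gives
$$\|x_{k+1}-w_{k+1}\|\le\Big(1+\frac Ln\Big)\|x_k-w_k\|+\frac{L\eta_i+\delta_i}n .$$
Consequently $\max_k\|x_k-w_k\|\le e^L\big((1+L)\eta_i+\delta_i\big)\to0$, and $x^{n_i}\to v$ along the subsequence. $\square$

The time dependence can be confined to the single weight in (11).

**Theorem 3.2.** *Let $F$ be a moving set in a closed subspace $H_0\ne H$, and put $\widehat F(t)=\{2t+1\}\times F(t)$. Let $A$ and $f$ act on $\mathbb R\oplus H$, with $B(\widehat F(t))\subset\mathbb R\oplus H_0$ for all $t$. There is $\varphi\in\mathcal P$ such that the family (11) is admissible for $\widehat F$ and, for every $x_0\in\widehat F(0)$, the cluster points of (2) are exactly the weak solutions for $\widehat F$ starting at $x_0$.*

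**Proof.** One inclusion is Theorem 3.1(i). For the other, let $\widehat v=(2t+1,v)$ be a weak solution and write $B\widehat v=(h^0,h)$. Every selection of $\widehat F$ has first coordinate $2t+1$, so this coordinate cancels from (4). Hence $v$ and $h$ satisfy the hypothesis of Step 4.

Choose a dense sequence $\widehat v_i$ as in Step 5. Apply Lemma 2.7 to the guided pairs supplied by Step 4, with $g_i^0(t)=\int_0^th_i^0$. Admissibility follows from Lemma 2.6. The estimates of Step 5 apply to the iterates in Lemma 2.7(ii), with $(g_i^0,g_i)$ in place of $g_i$. $\square$

**Corollary 3.3.** *Let $\omega:[0,1]\to\mathbb R$ be continuous and of unbounded variation on every subinterval. There is a $C^\infty$ convex function $\Phi$ on $\mathbb R^4$, with Lipschitz gradient, that has the following property. For the family (11), with $A=I$, $f=0$ and $x_0=(1,c_0,\omega(0),0)$, where $0\le c_0\le1$, the cluster points of (2) are all the curves*
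$$t\mapsto\big(2t+1,\;c(t),\;\omega(t),\;0\big),\qquad c\in C([0,1];[0,1]),\quad c(0)=c_0 .$$

**Proof.** Apply Theorem 3.2 with $H=\mathbb R^3$, $H_0=\mathbb R^2\times\{0\}$ and $F(t)=[0,1]\times\{\omega(t)\}\times\{0\}$. There is no BV selection on any subinterval, so every continuous selection satisfies (4). $\square$

For example, $\omega$ may be the Takagi function, which is Hölder continuous of every order less than one.

We turn to the convergence criterion. For a right-continuous BV selection $p$ of $F$, define
$$D(p)=\int\max_{z\in F(t)}\langle\xi(t),\bar p(t)-z\rangle\,d\nu(t)=\int\sigma(t,-\xi(t))\,d\nu(t)+\tfrac12\|p(1)\|^2-\tfrac12\|p(0)\|^2 .$$
The equality is the chain rule $d\|p\|^2=2\langle\bar p,dp\rangle$. The first integrand is nonnegative because $\bar p(t)\in F(t)$. Put
$$\Delta(x_0)=\inf_p\big\{\|x_0-p(0)\|^2+2D(p)\big\},$$
with $\Delta(x_0)=\infty$ if no such selection exists.

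**Theorem 3.4.** *Let $A=0$ and $f=0$. Let $F$ be a moving set in a closed subspace $H_0$ of infinite codimension, and let $x_0\in F(0)$. The following are equivalent.*

(a) $\Delta(x_0)=0$.

(b) *There is a curve $v$ such that $x^n\to v$ uniformly for every admissible family.*

(c) *For every admissible smooth gradient family, $\operatorname{dist}(x^n(1),F(1))\to0$.*

(d) *For every admissible smooth gradient family, $\{x^n(1)\}$ converges in norm.*

*Moreover, whatever the value of $\Delta(x_0)$,*
$$\Delta(x_0)=\sup\,\limsup_n\Big(\operatorname{dist}\big(\widetilde x^n(1),F(1)\big)^2-\|d_n\|^2\Big). \tag{16}$$
*Here $\widetilde x^n$ is generated by (2) from $x_0+d_n$, and the supremum is over all admissible families and all bounded sequences $\{d_n\}\subset H_0^\perp$.*

**Proof.** We first treat sufficiency and then construct the counterexamples.

**Step 1.** Condition (a) implies (b), condition (b) implies (c) and (d), and the right side of (16) is at most $\Delta(x_0)$.

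*Proof of Step 1.* The last assertion is Lemma 2.3(i), since $\|x_0+d_n-p(0)\|^2=\|x_0-p(0)\|^2+\|d_n\|^2$.

Assume (a), and choose $p$ with $\|x_0-p(0)\|^2+2D(p)\le\eta^2$. A jump of $p$ at $t$ contributes at least $\frac12\|p(t)-p(t-)\|^2$ to $D(p)$, as one sees by taking $z=p(t-)$. Thus all jumps have size at most $\eta$. Together with Lemma 2.3(i), this gives
$$\limsup_n\|x^n-p\|_\infty\le2\eta$$
for every admissible family. Since $\eta$ is arbitrary, the curves $x^n$ are uniformly Cauchy, and their limit does not depend on the family. This proves (b). Under (b), Theorem 3.1(i) gives $v(1)\in F(1)$, and (c) and (d) follow.

From now on, let $0<c<\Delta(x_0)$. For $0<\mu\le1$ put
$$Y(t)=\overline{\operatorname{conv}}\bigcup_{|s-t|\le\mu}F(s)+\{y\in H_0:\|y\|\le\mu\},\qquad\Gamma_k(y,y')=\min_{z\in F_k}\big(\|y-z\|^2-\|y'-z\|^2\big).$$

**Step 2.** For some $n\ge1/\mu$,
$$\max\Big\{\sum_{k=1}^n\Gamma_k(y_{k-1},y_k):\ y_0=x_0,\ y_k\in Y(t_k)\Big\}>c. \tag{17}$$

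*Proof of Step 2.* Suppose not. For $p_k\in F_k$ consider
$$\Lambda(y,p)=\sum_{k=1}^n\big(\|y_{k-1}-p_k\|^2-\|y_k-p_k\|^2\big)=\|x_0\|^2-\|y_n\|^2+2\sum_{k=1}^n\langle y_k-y_{k-1},p_k\rangle .$$
Lemma 2.2 applies. For each $n\ge1/\mu$ it gives $p_1,\dots,p_n$ such that $\Lambda(y,p)\le c$ for every permitted $y$.

Choose $y_n=p_n$ and, for $1\le k<n$,
$$y_k=\frac{p_k+p_{k+1}}2+\mu\frac{p_k-p_{k+1}}{\|p_k-p_{k+1}\|},$$
omitting the last term if $p_k=p_{k+1}$. Then $y_k\in Y(t_k)$, and
$$c\ge\Lambda(y,p)=\|x_0-p_1\|^2+2\mu\sum_{k=1}^{n-1}\|p_{k+1}-p_k\| .$$
By Lemma 2.1, the step functions equal to $p_k$ on $(t_{k-1},t_k]$ have a subsequence converging weakly at every point to a BV selection. Modify this selection on a countable set to make it right-continuous on $[0,1)$ and left-continuous at 1, and call it $p$.

Let $z$ be any Lipschitz selection of $Y$ with $z(0)=x_0$ and $z(1)=p(1)$. Take $y_k=z(t_k)$, let $n\to\infty$, and integrate by parts. We obtain
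$$c\ge\|x_0-p(0)\|^2+\|p(1)\|^2-\|p(0)\|^2+2\int\langle z,-\xi\rangle\,d\nu. \tag{18}$$

We claim that the supremum over $z$ of the last integral is at least $\int\sigma(t,-\xi)\,d\nu$. Let $\zeta$ be a continuous $H$-valued function, with modulus of continuity $\omega_\zeta$, and let $\delta=1/M\le\mu/2$. For $0<i<M$, choose $z(i\delta)$ to maximize $\langle\zeta(i\delta),\cdot\rangle$ over $\bigcup_{|s-i\delta|\le\delta}F(s)$. Use the prescribed endpoint values and interpolate linearly. Then $z$ is a selection of $Y$, and
$$\langle z(t),\zeta(t)\rangle\ge\sigma(t,\zeta(t))-2R\,\omega_\zeta(\delta)\qquad(\delta\le t\le1-\delta).$$
The $\nu$-measure of the two remaining intervals tends to zero with $\delta$, since $\nu$ has no atom at either endpoint. Let $\delta\to0$, and then let $\zeta\to-\xi$ in $L^1(\nu;H)$. This proves the claim.

Now (18) gives $c\ge\|x_0-p(0)\|^2+2D(p)\ge\Delta(x_0)$, a contradiction.

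**Step 3.** Fix $0<\eta<\min\{c,1\}$, and put
$$d=2R+2,\qquad s_0=\sqrt{d^2+1},\qquad s_1=\sqrt{s_0^2+c-\eta}.$$
For every $\mu\in(0,1]$ there is a chain with $n\ge1/\mu$, $y_0=x_0$, $y_k\in Y(t_k)$ and
$$q_0-\|y_0\|^2=s_0^2,\qquad q_n-\|y_n\|^2=s_1^2,\qquad q_k-\|y_k\|^2\le s_0^2+c .$$

*Proof of Step 3.* Take a maximizer in (17), and let $E_j=\sum_{k\le j}\Gamma_k(y_{k-1},y_k)$, with $E_0=0$. The metric projection onto $F_k$ satisfies
$$P_{F_k}y\in Y(t_k),\qquad\Gamma_k(y,P_{F_k}y)\ge0 .$$
Replace $y_1,\dots,y_{j-1}$ by the successive projections of $x_0$ onto $F_1,\dots,F_{j-1}$. The first $j-1$ terms of the sum become nonnegative, the $j$th is at least $-d^2$, and the others are unchanged. Maximality implies $E_j\ge-d^2$ for every $j$.

Let $j$ now be the first index with $E_j\ge c$. Put $\alpha_k=E_k$ for $k<j$ and $\alpha_k=c$ for $k\ge j$. For $k>j$, redefine $y_k$ recursively as $P_{F_k}y_{k-1}$. Then
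$$-d^2\le\alpha_k\le c,\qquad\alpha_k-\alpha_{k-1}\le\Gamma_k(y_{k-1},y_k).$$
Since
$$\Gamma_k(y_{k-1},y_k)=\|y_{k-1}\|^2-\|y_k\|^2+2\min_{z\in F_k}\langle y_k-y_{k-1},z\rangle,$$
the numbers $q_k=\|y_k\|^2+s_0^2+\alpha_k-\eta k/n$ satisfy (8) and all the stated conditions.

**Step 4.** If $\Delta(x_0)>0$, then (c) and (d) fail. Formula (16) holds.

*Proof of Step 4.* Let $\{e_j\}$ be orthonormal in $H_0^\perp$. Apply Step 3 with $\mu=1/j$, and then Lemma 2.5 with $e=e_j$ and error at most $1/j$. We obtain guided pairs $(u_j,0)$ with
$$u_j(0)=x_0+s_0e_j,\qquad\langle u_j(1),e_j\rangle=s_1 .$$
By (10), the coefficient of $e_j$ in the curve $\gamma$ is bounded by a constant $C$ independent of $j$. Hence, for every $a\in H$,
$$\langle a,u_j(t)\rangle\le\sup_{|s-t|\le2/j}\sigma(s,a)+\frac{2\|a\|}j+C|\langle a,e_j\rangle| .$$
Since $e_j\rightharpoonup0$, the curves $u_j$ approach $F$.

Apply Lemma 2.7, using this same sequence for every $i$. For the resulting smooth gradient family, the run with $n_i$ steps from $x_0+s_0e_{j_i}$ ends at a point satisfying
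$$\langle\widetilde x^{n_i}(1),e_{j_i}\rangle\ge s_1-1/i. \tag{19}$$
Take $d_{n_i}=s_0e_{j_i}$, and $d_n=0$ for the other $n$. As $F(1)\subset H_0$, the right side of (16) is at least $s_1^2-s_0^2=c-\eta$. Let $\eta\to0$ and $c\to\Delta(x_0)$. This proves (16) when $\Delta(x_0)>0$. When $\Delta(x_0)=0$, it follows from Step 1 and the choice $d_n=0$.

Finally, the iteration is nonexpansive in its starting point. By (19), the runs starting from $x_0$ itself satisfy
$$\liminf_i\,\langle x^{n_i}(1),e_{j_i}\rangle\ge s_1-s_0>0 .$$
Thus their endpoints stay away from $H_0$ for large $i$, which contradicts (c). They also have no norm convergent subsequence, because $e_{j_i}\rightharpoonup0$. This contradicts (d). $\square$

**Remark.** Let $A=0$ and $f=0$. If (3) has a continuous BV solution $p$ starting at $x_0$, then $D(p)=0$ and (a) holds. By Moreau's theorem [17], this covers moving sets that are Lipschitz in the Hausdorff distance. For $F(t)=[0,1]\times\{\omega(t)\}$ with $\omega$ continuous, $\Delta(x_0)$ is zero if $\omega$ has bounded variation and infinite otherwise.

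Condition (a) is strictly weaker than the existence of a continuous BV solution. In the complex plane, put $v(t)=(1-t)e^{i/(1-t)}$ and $v(1)=0$, and let $F(t)$ be the segment from $0$ to $v(t)$. The selection $p_\tau$ equal to $v$ on $[0,\tau)$ and to $0$ on $[\tau,1]$ has $2D(p_\tau)=(1-\tau)^2$. Hence $\Delta(v(0))=0$, and the iterates converge to $v$, a curve of infinite length.

**Remark.** Theorem 3.1(i) and the implication (a) $\Rightarrow$ (b) do not use the subspace $H_0$. The constructions in the opposite direction do, and we make no claim about them when the hypothesis on $H_0$ is dropped. Theorem 3.1 identifies the cluster points but does not assert that one exists.
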